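# Trading Positive for Negative Examples in Abductive Explanation-Based Learning: The Optimal Rate and a Conditional Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen's abductive explanation-based learning algorithm (A-EBL) uses negative examples to choose among competing explanations. This paper asks how far positive examples can take their place. We consider noise-free learning of a union of $k\ge2$ rules when every instance has at most $d$ explanations. For every pair of sample sizes $m_+$ and $m_-$, we determine the best possible expected error up to an absolute constant. For $d\ge2$, no surplus of positive examples removes A-EBL's need for negative ones. We give a polynomial-time learner that does use the surplus: for fixed $d$ and $m_+\ge m_-$, its error is $O(k/(m_+^{1/d}m_-^{1-1/d}))$. Finally, we assume the extension of Feige's random 3-SAT hypothesis to all fixed even alphabet sizes, and consider sample sizes proportional to $k$ with $1\le m_+/m_-\le e^{d/4000-1}$. In this range our learner is optimal among polynomial-time learners up to a constant, and polynomial time increases the attainable error, when it is nontrivial, by a factor of $\Theta(1+\ln(m_+/m_-))$.

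**Keywords.** Explanation-based learning, theory specialization, negative examples, sample complexity, computational-statistical gaps

## 1. Introduction

### 1.1. Motivation

When a domain theory offers several explanations of a training example, a learner must decide which to believe. The A-EBL algorithm of Cohen (1992) discards each explanation whose generalization covers a negative example, and covers the positive examples greedily with those that remain. Cohen shows that the total number of examples needed is only logarithmically larger than when explanations are unique.

That comparison leaves out a qualitative cost. With unique explanations no negative examples are needed, whereas A-EBL depends on them. A useful negative example must be one that the theory wrongly explains, and these may be scarce. In Cohen's third experiment an example has as many as 289 proofs, but only three negative examples have any proof. It is therefore natural to count the two kinds of example separately, and to ask how far the demand for negative ones can be reduced.

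Suppose that the concept is a union of $k$ rules and that an instance has at most $d$ explanations. Let the learner have $m_+$ positive and $m_-$ negative examples, all correctly labeled, and put
$$\rho=m_+/m_-,\qquad \ell=1+\ln\rho .$$
This paper makes three contributions.

The first is the optimal rate of exchange. Define an *effective sample size* $\kappa$ by an equation which is, roughly,
$$\binom{\kappa+d\,m_-}{\kappa}\approx\binom{m_++m_-}{m_+}.$$
For $k\ge2$, the best possible expected error is within an absolute constant of
$$\min\Big\{1,\ \frac k\kappa,\ \binom{k+d}{d}\Big/m_+\Big\}.$$
In general this cannot be attained by a learner which, like A-EBL, returns a union of generalized explanations.

The second is a polynomial-time learner that exploits a surplus of positive examples. It is a version of Winnow (Littlestone, 1988) in which rules expire at random, and in which training is replayed for each instance to be classified.

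The third is a matching lower bound for all polynomial-time learners, whatever the form of their hypotheses. It assumes Feige's hypothesis over larger alphabets, and applies when $1\le\ell\le d/4000$ and the sample sizes are proportional to $k$. In this range polynomial time costs a factor of $\Theta(\ell)$, which can be as large as a constant times the number of explanations. Table 1 summarizes the rates.

*Table 1.* Expected error for $k,d\ge2$, up to absolute constants. Each entry is capped at 1. The last two columns are also capped at $\binom{k+d}{d}/m_+$.

| Surplus | Unions of rules (lower bound) | Polynomial time (upper bound) | Best possible |
|---|---|---|---|
| $1\le\ell\le d$ | $\dfrac{k\ln d}{m_-}$ | $\dfrac{k\ln(ed/\ell)}{m_-}$ | $\dfrac{k\ln(ed/\ell)}{\ell\, m_-}$ |
| $\ell\ge d$ | $\dfrac{k\ln d}{m_-}$ | $\dfrac{k}{\rho^{1/d}m_-}$ | $\dfrac{k}{d\,\rho^{1/d}m_-}$ |

### 1.2. Overview

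Section 2 states the problem and presents two algorithms. Section 3 analyzes them, first with regard to convergence and then with regard to computation. We close with related work and open questions. Only Theorem 4 and its consequences depend on an unproved assumption.

As in Cohen (1992), statements about running time presuppose a tractable theory, meaning that the proofs of an instance can be listed in polynomial time.

## 2. Learning with few negative examples

### 2.1. The unbalanced theory specialization problem

Fix a Horn theory and an operationality predicate. A *rule* is the result of applying explanation-based generalization (EBG) to a proof, and is identified with its abstract explanation structure. Let $E(x)$ be the set of rules obtained from the proofs of an instance $x$. A rule covers $x$ exactly when it belongs to $E(x)$ (Cohen, 1992, Section 2.6).

**Definition 1** *In the* unbalanced theory specialization problem*, every instance satisfies $|E(x)|\le d$, and the unknown concept is*
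$$C=\{x: E(x)\cap K\neq\emptyset\}$$
*for a set $K$ of at most $k$ rules. The learner knows $k$ and $d$. It receives $m_+$ independent draws from an unknown distribution $D_+$ on $C$, and $m_-$ independent draws from an unknown distribution $D_-$ on the complement of $C$. It returns a classifier $h$, and its* risk *is*
$$\mathbf E\big[D_+(h\text{ rejects})+D_-(h\text{ accepts})\big].$$
*We write $R(k,d,m_+,m_-)$ for the least risk that can be guaranteed for all theories, concepts and distributions.*

The risk bounds the expected error under every mixture of $D_+$ and $D_-$. A concept of size $n$ in Cohen's sense has at most $n$ rules, so our upper bounds hold with $n$ in place of $k$.

Conversely, every finite set system arises from a tractable theory. For each element $v$, take a clause $\mathit{has}_v(X)\Rightarrow \mathit{goal}(X)$ with $\mathit{has}_v$ operational. These rules have constant size. We therefore describe the lower bounds simply by giving the sets $E(x)$.

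### 2.2. An example

The following informal example shows why an exchange is possible. Let $d=2$, and suppose that a rule $v$ has appeared in positive examples together with $s$ different partners, none yet known to be correct. The learner might accept $v$ on this evidence. If a negative example later refutes $v$, then all $s$ partners must be correct. One wrong acceptance has thus revealed $s$ members of $K$.

This suggests that about $k/s$ wrong acceptances can be balanced against about $ks$ wrong rejections, giving an error of about $k/\sqrt{m_+m_-}$. For larger $d$, a refutation only shortens some lists of candidates, and the difficulty lies in measuring this partial progress.

### 2.3. Scheduling the examples

Both algorithms read a random part of the sample in a random order. Let $m_+,m_-\ge1$, $m=m_++m_-$ and $\theta=m_+/m$. Toss independent coins that show $+$ with probability $\theta$ and $-$ otherwise. After each toss, present the next unused example of that sign. Stop as soon as either sample is exhausted. We call the resulting sequence the *stream*.

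A word $\omega$ over $\{+,-\}$ is *open* if it has fewer than $m_+$ pluses and fewer than $m_-$ minuses. Let $\pi(\omega)$ be the probability that the tosses begin with $\omega$, and let $\Gamma$ be the sum of $\pi(\omega)$ over open words. A *schedule* is an open word drawn with probability $\pi(\omega)/\Gamma$. To draw one, choose a length uniformly from $\{0,\dots,m-1\}$, toss that many coins, and repeat until the word is open.

### 2.4. The COUNT algorithm

The first algorithm keeps a family $\mathcal H$ of explanation sets of positive examples, and a set $F$ of refuted rules. Form a random set of rules containing all of $F$ and each other rule independently with probability $p$. Let $Z(\mathcal H,F)$ be the probability that this set includes no member of $\mathcal H$ as a subset.

Thus $Z$ is the chance that a random guess at the incorrect rules leaves each recorded example with a correct explanation. This potential is adapted from Campos and Samotij (2024).

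```
Algorithm COUNT(p, β):
  H ← ∅;  F ← ∅
  "accept x" means  Z(H, F ∪ E(x)) ≤ exp(−β) · Z(H, F)
  for each example x called for by a random schedule do
     if x is positive and not accepted then H ← H ∪ {E(x)}
     if x is negative and accepted     then F ← F ∪ E(x)
  return the final acceptance test
```
*Figure 1.* The COUNT algorithm.

The acceptance test is monotone in $E(x)$ and involves only rules seen in training. It can therefore be written as a Horn theory in which each clause conjoins several EBG rules. We make no claim about its size or about the time needed to compute it.

### 2.5. The EXPIRE algorithm

The second algorithm gives each rule $v$ a weight $w_v$ and a random number $U_v$. Write $w(x)=\sum_{v\in E(x)}w_v$. A rule is *live* if it is *protected* or if $U_v\le p\,e^{-\lambda w_v}$. A positive example is ignored unless all of its rules are live.

```
Algorithm EXPIRE(p, λ, a):
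  draw a schedule, and independent U_v uniform on [0,1]
  return the procedure classify

subroutine classify(z):
  protect E(z), and E(y) for every negative training example y
  set all weights to 0
  for each example x called for by the schedule do
     if x is positive, w(x) < 1 and all of E(x) is live then
        w_v ← w_v + a(w_v + 1/d)  for all v in E(x)     (promotion)
     if x is negative and w(x) ≥ 1 then
        w_v ← 0                   for all v in E(x)     (demotion)
  accept z iff w(z) ≥ 1
```
*Figure 2.* The EXPIRE algorithm.

Expiry limits the weight that the correct rules can bring into the system, and hence limits wrong acceptances. Protecting $E(z)$ lets the correct rule of a positive test instance keep gaining weight when it would otherwise have expired.

Only rules occurring in the sample need a number $U_v$, and a classification takes $O(dm)$ arithmetic operations. The random choices can be simulated in polynomial time with exponentially small error, which we ignore.

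## 3. Formal analysis

### 3.1. Preliminary definitions and lemmas

**Lemma 1** *Suppose that a process reads the stream and marks $N_+$ positive and $N_-$ negative examples. Its decisions may use the samples, past tosses, and other data independent of the tosses. Run it instead on a random schedule. Then the next unused positive example would be marked with probability at most $4\mathbf E[N_+]/m_+$, and the next unused negative example with probability at most $4\mathbf E[N_-]/m_-$.*

**Proof:** By Markov's inequality, the first $j$ tosses fail to form an open word with probability at most $j\theta/m_++j(1-\theta)/m_-=2j/m$. Hence
$$\Gamma\ge\sum_{j\ge0}\max\{0,1-2j/m\}\ge m/4 .$$
Let $f(\omega)$ be the probability that the next positive example would be marked after $\omega$. Then $\mathbf E[N_+]=\theta\sum_{\omega\text{ open}}\pi(\omega)f(\omega)$. The probability in question is therefore $\mathbf E[N_+]/(\theta\Gamma)\le4\mathbf E[N_+]/m_+$. The negative case is symmetric. ■

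**Definition 2** *For $u,v>0$ let*
$$\Phi(u,v)=u\ln(1+v/u)+v\ln(1+u/v).$$
*The* effective sample size *$\kappa$ is the positive solution of $\Phi(\kappa,d\,m_-)=\Phi(m_+,m_-)$.*

This is the usual entropy approximation to $\ln\binom{u+v}{u}$. It is symmetric and homogeneous of degree one, and $\partial\Phi/\partial u=\ln(1+v/u)$. It increases from 0 to $\infty$ with $u$, so $\kappa$ is well defined. Throughout we put $t=\kappa/m_-$, so that
$$\Phi(t,d)=\Phi(\rho,1),\qquad t\le\rho. \tag{1}$$

We need three elementary facts:
$$\Phi(eu,v)\ge\Phi(u,v)+u\ln(1+v/u), \tag{2}$$
$$\Phi(\rho,1)=\min_{0<\gamma<1}\Big[\rho\ln\frac1{1-\gamma}+\ln\frac1\gamma\Big], \tag{3}$$
$$\Phi(u,v)=u\big(\ln(v/u)+c\big),\quad\text{where } c\ge1,\text{ and } c\le2\ln2\text{ if }u\le v. \tag{4}$$
For (2), note that $x\ln(1+v/x)$ increases with $x$, and integrate $\ln(1+v/x)\ge(u/x)\ln(1+v/u)$ over $[u,eu]$. The minimum in (3) is at $\gamma=1/(1+\rho)$. In (4), $c=(1+v/u)\ln(1+u/v)$, which increases from 1 as $u/v$ increases from 0.

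**Lemma 2** *Up to absolute constant factors, $k/\kappa$ equals*
$$\frac k{m_+}\Big(1+\frac{\ln d}{\ln(e/\rho)}\Big)\ \text{ if }\rho\le1,\qquad
\frac{k\ln(ed/\ell)}{\ell\,m_-}\ \text{ if }1\le\ell\le d,\qquad
\frac{k}{d\rho^{1/d}m_-}\ \text{ if }\ell\ge d .$$

**Proof:** Let $y=\Phi(\rho,1)$. By (4), $y=\Theta(\rho\ln(e/\rho))$ if $\rho\le1$, and $\ell\le y\le\ell+2\ln2-1$ if $\rho\ge1$.

In the first two cases $y\le2d\ln2=\Phi(d,d)$, so $t\le d$. Then (4) gives $y=\Theta(t\ln(ed/t))$, and hence $t=\Theta(y/\ln(ed/y))$. Here $\ln(ed/y)$ is $\Theta(\ln(ed/\rho))$ in the first case and $\Theta(\ln(ed/\ell))$ in the second.

In the third case $\Phi(t/d,1)=y/d\ge1>\Phi(1/2,1)$, so $t/d>1/2$. Then $\Phi(t/d,1)=\ln(t/d)+O(1)$, and $t=\Theta(d\rho^{1/d})$. ■

The next lemma is a symmetry argument of a standard kind. The use of heavy, uninformative instances comes from Ehrenfeucht et al. (1989).

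**Lemma 3** *Let $A,B\ge1$. Suppose that there are $g$ disjoint blocks of $A+B$ instances each, and two further instances $x_+,x_-$. Suppose that $k$ rules suffice for every labeling in which $x_+$ is positive, $x_-$ is negative, and each block has exactly $A$ positives. Then every learner has worst-case risk at least*
$$\tfrac18\min\{1,\ gA/m_+,\ gB/m_-\}.$$

**Proof:** Choose such a labeling uniformly, and let $\eta=\min\{1,gA/(4m_+),gB/(4m_-)\}$. Let $D_+$ spread mass $\eta$ uniformly over the positives in the blocks and put the rest on $x_+$. Define $D_-$ similarly.

Choose a random block, and a random positive $y$ and negative $z$ in it. The event $G$ that neither occurs in the sample has probability at least $1/2$. Exchanging the labels and roles of $y$ and $z$ is a measure-preserving involution of $G$ that leaves the sample unchanged. Hence
$$\Pr[G,\ h\text{ accepts }z]=\Pr[G,\ h\text{ accepts }y].$$
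The average risk is at least $\eta(\Pr[h\text{ rejects }y]+\Pr[h\text{ accepts }z])\ge\eta\Pr[G]\ge\eta/2$. ■

### 3.2. Convergence results

**Theorem 1** *For $k\ge2$, $d\ge1$, $m_+\ge1$ and $m_-\ge0$, let*
$$\epsilon^*=\min\Big\{1,\ \frac k\kappa,\ \binom{k+d}{d}\Big/m_+\Big\},$$
*omitting the middle term if $m_-=0$. Then $\epsilon^*/131\le R(k,d,m_+,m_-)\le11\,\epsilon^*$.*

**Proof:** Rejecting everything has risk 1. We give a learner for each of the other two terms, and then prove the lower bound.

*The term $k/\kappa$.* Put $\tau=t/e$, and run COUNT with
$$p=\frac d{d+\tau},\qquad \beta=\tau\ln(1+d/\tau).$$
Let $\gamma=p^de^{-\beta}=e^{-\Phi(\tau,d)}$ and $\alpha=\ln\frac1{1-\gamma}$. Consider the loop on the whole stream, and mark its mistakes.

Initially $Z=1$. At all times $F$ misses $K$ and each member of $\mathcal H$ meets $K$. The random set misses $K$ with probability at least $(1-p)^k$, so
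$$Z\ge(1-p)^k=e^{-k\beta/\tau}.$$
A mistake on a negative example multiplies $Z$ by at most $e^{-\beta}$. For a mistake on a positive example $x$, put $E=E(x)$. Then
$$Z(\mathcal H\cup\{E\},F)=Z(\mathcal H,F)-p^{|E\setminus F|}Z(\mathcal H,F\cup E)\le(1-\gamma)Z(\mathcal H,F).$$
Therefore $\alpha N_++\beta N_-\le k\beta/\tau$. By (3), (1) and (2),
$$\alpha\rho+\Phi(\tau,d)\ \ge\ \Phi(\rho,1)\ =\ \Phi(e\tau,d)\ \ge\ \Phi(\tau,d)+\beta .$$
Thus $\alpha\ge\beta/\rho$, and
$$\frac{N_+}{m_+}+\frac{N_-}{m_-}\le\frac k{\tau m_-}=\frac{ek}\kappa .$$
Unused examples are independent of the hypothesis, so Lemma 1 bounds the risk by $4ek/\kappa<11k/\kappa$.

*The binomial term.* We use the exterior algebra method of Lovász (1977). Pad each $E(x)$ to size $d$ with dummy rules, and pad $K$ to size $k$ with different dummies. Give each rule a distinct integer $c$ and the row vector $(1,c,\dots,c^{k+d-1})$. Let $\psi(x)$ list the $\binom{k+d}{d}$ maximal minors of the matrix whose rows belong to $E(x)$.

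Stacking the rows for $E(x)$ and $K$ gives a Vandermonde matrix, whose determinant vanishes exactly when $x\in C$. By Laplace expansion, this determinant is a linear function of $\psi(x)$.

Accept $x$ if $\psi(x)$ lies in the span of the vectors of the positive examples. No negative instance is then accepted. Among any $m_++1$ vectors, at most $\binom{k+d}{d}$ lie outside the span of the others. By exchangeability the risk is at most $\binom{k+d}{d}/(m_++1)$.

*The lower bound when $t\ge1$ or $m_-=0$.* In both lower bound constructions $x_-$ has a single rule of its own. Let $s=\min\{k,\lfloor et\rfloor\}$, taking $s=k$ if $m_-=0$. Then $s\ge2$ and $L=\binom{s+d}{d}\ge3$.

Take $g=\lfloor k/s\rfloor$ disjoint groups of $s+d$ rules. From each group form a block consisting of all its $d$-subsets but one. Let $x_+$ be the subset omitted from the first group. Any instance can be made the only negative one of its group by putting the other $s$ rules of the group in $K$. So Lemma 3 applies with $A=L-2\ge L/3$ and $B=1$. If $m_->0$, then $g/m_-\ge k/(2e\kappa)$.

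If $s=k$, then $gA/m_+\ge\binom{k+d}{d}/(3m_+)$. Otherwise $s+1\ge et$, and
$$\ln L=\sum_{i=1}^s\ln(1+d/i)\ \ge\ \Phi(s+1,d)-\Phi(1,d)\ \ge\ \Phi(t,d)-1\ \ge\ \ln\rho .$$
The second inequality uses (2), $t\ln(1+d/t)\ge\ln(1+d)$, and $\Phi(1,d)\le\ln(1+d)+1$. The third uses (1) and (4). Hence $gA/m_+\ge g/(3m_-)\ge k/(6e\kappa)$. In either case the risk is at least $\epsilon^*/(48e)>\epsilon^*/131$.

*The lower bound when $t<1$.* Put $A_0=\rho/t\ge1$ and $B_0=1/t>1$. Dividing (1) by $t$ gives
$$\Phi(A_0,B_0)=\Phi(1,dB_0)=\int_0^1\ln(1+dB_0/x)\,dx\le\ln d+\Phi(1,B_0).$$
Let $A=\lfloor(A_0+1)/2\rfloor\ge A_0/3$ and $B=\lfloor B_0\rfloor\ge B_0/2$. By convexity,
$$\int_{2i-1}^{2i+1}\ln(1+B_0/x)\,dx\ge2\ln\Big(1+\frac{B}{2i}\Big)\ge\ln(1+B/i).$$
Sum over $1\le i<A$. Since $2A-1\le A_0$, we obtain
$$\ln\binom{A+B-1}{A-1}\le\Phi(A_0,B_0)-\Phi(1,B_0)\le\ln d .$$

Take $g=k-1$ blocks of $A+B$ instances, with one rule covering each $A$-subset of each block. Give $x_+$ a rule of its own. By the last inequality, every instance has at most $d$ explanations. Lemma 3 applies with $gA/m_+\ge k/(6\kappa)$ and $gB/m_-\ge k/(4\kappa)$, and gives risk at least $\epsilon^*/48$. ■

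For $d=1$ we have $\kappa=m_+$, which agrees with the fact that ordinary explanation-based learning needs no negative examples. We next show that the form of A-EBL's output prevents it from making the exchange.

**Theorem 2** *Let $d\ge2$. Every learner that returns a union of EBG rules, however many, has worst-case risk at least $\frac18\min\{1,k\lfloor\log_2d\rfloor/m_-\}$, for every $m_+$.*

**Proof:** Let $J=\lfloor\log_2d\rfloor$. Take $k$ groups of rules, each indexed by $\{0,1\}^J$. Each group has one instance covered by all of its rules. It also has instances $(j,\sigma)$, covered by the rules $s$ with $s_j=\sigma$. Put a uniformly random rule $s^*$ from each group in $K$.

Let $D_+$ be uniform on the $k$ instances of the first kind, so that positive examples reveal nothing about $K$. Let $D_-$ spread mass $\eta=\min\{1,kJ/(2m_-)\}$ uniformly over the $kJ$ instances $(j,1-s^*_j)$, and put the rest on an unrelated instance.

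In a given group, let $u$ be the number of coordinates $j$ absent from the sample. Then $\mathbf E[u]\ge J/2$, and given the sample these bits of $s^*$ are uniform. If the learner selects a rule from the group, the group contributes at least $\eta u/(2kJ)$ to the conditional risk. If it selects none, the contribution is $1/k$, which is larger. Summing over the groups gives risk at least $\eta/4$. ■

### 3.3. Complexity results

A learner is *polynomial-time* if both training and classification take polynomial time. It may be randomized.

#### 3.3.1. Analysis of EXPIRE

**Theorem 3** *Let $m_+,m_-\ge1$. With parameters depending only on $\rho$ and $d$, EXPIRE is a polynomial-time learner with risk*
$$O\Big(\frac k\kappa\Big)\ \text{ if }\rho\le1,\qquad O\Big(\frac{k\ln(ed/\ell)}{m_-}\Big)\ \text{ if }1\le\ell\le d,\qquad O\Big(\frac k{\rho^{1/d}m_-}\Big)\ \text{ if }\ell\ge d .$$
*The implied constants are absolute.*

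**Proof:** For the analysis, let $U_v$ be drawn for every rule. Put $b_i=((1+a)^i-1)/d$ and
$$\Pi=kp\sum_{i\ge0:\ b_i<1}e^{-\lambda b_i}.$$

*Counting updates.* Run the loop on the whole stream, with any protected set that misses $K$. A rule $v\in K$ is never demoted, so after $i$ promotions its weight is $b_i$. It can take part in another promotion only if $b_i<1$ and $U_v\le pe^{-\lambda b_i}$. Every promotion involves a member of $K$. Hence the expected number of promotions is at most $\Pi$.

A promotion adds $a(w(x)+|E(x)|/d)<2a$ to the total weight, and a demotion removes at least 1. So the expected number of demotions is at most $2a\Pi$.

*Wrong acceptances.* Let $z$ be drawn from $D_-$. The protected set then consists of the rules of $m_-+1$ independent negative examples. It misses $K$ and does not depend on their order. We may therefore exchange $z$ with the first negative example that the schedule leaves unused.

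It follows that the probability of accepting $z$ equals the probability that the next unused negative example would cause a demotion, in the run protecting all $m_-+1$ examples. By Lemma 1 this is at most $8a\Pi/m_-$.

*Wrong rejections.* Let $z$ be drawn from $D_+$, and let $P$ be the set of rules of the negative training examples. We compare classify($z$) with a *reference run* that protects only $P$.

Fix everything except the numbers $U_v$ for $v\in E(z)\setminus P$. The procedure classify($z$) does not consult them, so its final weights $w$ are determined. Suppose that it rejects, so that $w(z)<1$. The event
$$U_v\le pe^{-\lambda w_v}\quad\text{for all }v\in E(z)\setminus P$$
then has probability at least $p^de^{-\lambda}$.

Rules outside $P$ are never demoted, so their weights never exceed their final values. On this event, the rules of $E(z)\setminus P$ thus stay live throughout without protection. By induction on the steps the two runs coincide, and presenting $z$ next in the reference run would cause a promotion. Therefore
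$$\Pr[z\text{ is rejected}]\le p^{-d}e^{\lambda}\,\Pr[z\text{ would be promoted in the reference run}].$$
For the reference run, $z$ is distributed like the next unused positive example. Lemma 1 bounds the last probability by $4\Pi/m_+$. Altogether the risk is at most
$$4\Pi\Big(\frac{p^{-d}e^\lambda}{m_+}+\frac{2a}{m_-}\Big). \tag{5}$$

*Choosing the parameters.* If $\rho\ge1$, take $a=1$, $\lambda=\min\{\ell,d\}$ and $p=e^{(\lambda-\ell)/d}$. Then $p^{-d}e^\lambda=e\rho$.

At most $2+\log_2(d/\lambda)$ indices satisfy $2^i\le2d/\lambda$. For the remaining indices, the numbers $\lambda b_i$ exceed $1,2,4,\dots$ in turn, so their terms sum to less than 1. Thus (5) is at most
$$19\,kp\,\big(3+\log_2(d/\lambda)\big)/m_- .$$
We have $p=1$ if $\ell\le d$, and $p\le e\rho^{-1/d}$ if $\ell\ge d$. This gives the last two bounds.

If $\rho\le1$, take $p=1$, $\lambda=0$ and $a=1/\rho$. Then (5) is at most
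$$\frac{12k}{m_+}\Big(1+\frac{\ln(1+d)}{\ln(1+1/\rho)}\Big),$$
which is $O(k/\kappa)$ by Lemma 2. ■

#### 3.3.2. A lower bound for polynomial-time learners

**Definition 3** *Let $q$ be even. A* random $q$-ary formula *of density $\Delta$ has variables $s_1,\dots,s_N\in\{1,\dots,q\}$ and $\Delta N$ independent clauses*
$$(s_{i_1}\in Y_1)\vee(s_{i_2}\in Y_2)\vee(s_{i_3}\in Y_3).$$
*Here $(i_1,i_2,i_3)$ is a uniform triple of distinct indices, and the $Y_j$ are independent uniform subsets of size $q/2$.*

**Hypothesis F** *For no fixed even $q$, integer $\Delta\ge1$ and $\zeta>0$ is there a randomized polynomial-time algorithm that, for all large $N$, does both of the following:*

1. *It answers "refuted" on a random formula with probability at least $1/2$.*
2. *On each formula in which a fraction $1-\zeta$ of the clauses can be satisfied, it answers "refuted" with probability at most $2^{-N}$.*

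The case $q=2$ is the random 3-SAT hypothesis of Feige (2002), stated for randomized algorithms. We need all even $q$, and we do not know how to deduce this from the Boolean case. Section 4.3 discusses the evidence for it.

**Theorem 4** *Assume Hypothesis F. Fix integers $\rho,\mu\ge1$ and $d\ge4000\,\ell$, and put*
$$J=\Big\lfloor\log_8\frac d{384\,\ell}\Big\rfloor=\Theta\big(\ln(ed/\ell)\big).$$
*No polynomial-time learner with $m_-=\mu k$ and $m_+=\rho\mu k$ guarantees risk at most $\frac1{20}\min\{1,J/(800\mu)\}$ for all large $k$.*

The reduction chooses the negative examples first, and then embeds a formula among the rules that they leave untouched. If the formula is nearly satisfiable, few rules cover the positive examples. If it is random, unseen positive and negative examples have almost the same distribution.

**Proof:** Suppose that such a learner exists. We enforce its time bounds on all inputs, with a default answer if they are exceeded. Put
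$$\Delta=\rho J,\qquad Q=\lfloor(d-1)/3\rfloor,\qquad \eta=\min\{1,J/(800\mu)\},$$
and let $q$ be the least even integer that is at least $8\ln(300\Delta)$. Then $J\ge1$ and $q\le40+8\ell+8\ln J\le48\ell J$. Consequently
$$Q\ge d/4\ge96\,\ell\,8^J\ge2q\,4^J. \tag{6}$$
Given a $q$-ary formula $\varphi$ with $N$ variables and $\Delta N$ clauses, we build a learning problem with $k=4N$.

*Rules and instances.* Each variable has a group of $Q$ rules. A *random part* of a group contains each of its rules independently with probability $3/4$. A *generic body* is obtained by choosing a uniform triple of distinct groups and taking the union of independent random parts of them.

We construct a negative pool and a positive pool. Each member consists of a body and one further rule of its own, its *tag*, and so has at most $3Q+1\le d$ explanations. The tags are assigned to the members of both pools by one uniformly random bijection. Two more instances $x_+,x_-$ have one private rule each.

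*The negative pool.* In each of $J$ independent rounds, choose a uniform sequence of $\lfloor N/3\rfloor$ disjoint triples of groups. Make a body from each triple using independent random parts. For large $N$ the pool has at least $JN/4$ members.

A group is used at most once per round. The number of its rules lying in no negative body therefore dominates a binomial variable with parameters $Q$ and $4^{-J}$. Call the group *good* if there are at least $q$ such rules. By (6) and the Chernoff bound, this fails with probability at most $e^{-q/4}$. In a good group, let the first $q$ such rules represent the values $1,\dots,q$.

*The positive pool.* Make one body for each clause, with a part in each of its three groups. In a group that is not good, use a random part. In a good group with disjunct $s_i\in Y$, proceed as follows.

1. Draw $\sigma$ from the binomial distribution with parameters $q$ and $3/4$.
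2. If $\sigma\ge q/2$, take a uniform $\sigma$-subset of the value rules among those containing $Y$. Otherwise take a uniform $\sigma$-subset of the value rules.
3. Add each rule of the group that represents no value independently with probability $3/4$.

Call the clause *spoiled* if one of its groups is not good or has $\sigma<q/2$. By Hoeffding's inequality, this has probability at most
$$3(e^{-q/4}+e^{-q/8})\le1/(50\Delta).$$
So for every $\varphi$, more than $N$ clauses are spoiled with probability at most $1/50$.

*The experiment.* Let $D_+$ spread mass $\eta$ uniformly over the positive pool and put the rest on $x_+$. Define $D_-$ similarly. Draw the samples and run the learner to obtain $h$. By the choice of $\eta$,
$$\eta m_-\le JN/200,\qquad \eta m_+\le\Delta N/200. \tag{7}$$
Draw $y$ and $z$ uniformly from the positive and negative pools respectively, and let
$$X=[h\text{ rejects }y]+[h\text{ accepts }z],\qquad f(\varphi)=\mathbf E[X\mid\varphi].$$

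*Nearly satisfiable formulas.* Suppose that some assignment violates at most $N$ clauses. Let $K$ consist of the rule for its value in each good group, the tags of the violated or spoiled clauses, and the rule of $x_+$.

This set covers $x_+$ and the whole positive pool. It covers neither $x_-$ nor any member of the negative pool. With probability at least $49/50$ its size is at most $3N+1\le k$, and the learner's risk is then at most $\eta/20$. Hence
$$f(\varphi)\le1/20+2/50=0.09 .$$

*Random formulas.* Now let $\varphi$ be random. A uniform $\sigma$-superset of a uniform half is a uniform $\sigma$-subset. So, whatever the negative pool may be, the positive bodies are independent generic bodies. In particular, they are independent of that pool.

Let $V$ be the training sample. Let $x^*$ consist of a fresh generic body and a uniformly chosen tag absent from $V$, or any tag if none is absent. We compare $(V,y)$ and $(V,z)$ with $(V,x^*)$, conditioning on which positions in the pools were drawn.

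By (7), $y$ occurs in $V$ with probability at most $1/200$. If it does not, its conditional distribution given $V$ is that of $x^*$.

Similarly, $z$ occurs in $V$ with probability at most $4/200$. If it does not, its conditional distribution is that of $x^*$, further conditioned on its triple being disjoint from the sampled triples of the same round. By (7), the expected number of these triples is at most $N/200$. A uniform triple meets a given triple with probability at most $9/N$. The conditioning therefore contributes at most $9/200$ to the total variation distance.

The two distances sum to at most $14/200$. Since $h$ either accepts or rejects $x^*$, it follows that $\mathbf E[f(\varphi)]\ge0.93$. As $f\le2$,
$$\Pr[f(\varphi)\ge0.2]\ge0.73/1.8>0.4 .$$

*The refutation algorithm.* By repeating the experiment $O(N)$ times, estimate $f(\varphi)$ to within $0.05$, with failure probability at most $2^{-N-1}$. Answer "refuted" if the estimate exceeds $0.145$. For large $N$, this refutes a random formula with probability above $1/3$.

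Finally, given a formula of density $2\Delta$, apply this procedure to each half and answer "refuted" if either half is refuted. A random formula is refuted with probability at least $5/9$. If a fraction $1-1/(2\Delta)$ of the clauses can be satisfied, then each half has an assignment violating at most $N$ clauses, and the formula is refuted with probability at most $2^{-N}$. This contradicts Hypothesis F. ■

### 3.4. Discussion

Take the parameters of Theorem 4, with $\mu\ge\ln(ed/\ell)$ and $k$ large. Under Hypothesis F, Theorems 3 and 4 show that the best risk attainable in polynomial time is
$$\Theta\Big(\frac{k\ln(ed/\ell)}{m_-}\Big).$$
By Theorem 1 and Lemma 2, the best risk attainable at all is smaller by a factor of $\Theta(\ell)$. All the constants are absolute. There is thus no gap for balanced samples, and a gap of order $d$ at the top of the range.

The gap is never larger than $O(d)$, for any parameters. EXPIRE is always within this factor of $k/\kappa$. The linear-algebraic learner of Theorem 1 runs in polynomial time whenever its guarantee is nontrivial, since its vectors then have length at most $m_+$.

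The case $d=2$ shows how much A-EBL can be improved. Suppose that $m_+$ is of order $k^{3/2}$ and that a small constant risk is wanted. By Theorem 2, A-EBL needs $\Omega(k)$ negative examples. EXPIRE needs only $O(\sqrt k)$, and by Theorem 1 this order is optimal.

## 4. Related work

### 4.1. Research in EBL and in learning disjunctions

Cohen (1992) bounds the total sample size of A-EBL, using a set covering argument like that of Haussler (1988). If rules are regarded as attributes, his problem becomes that of learning a disjunction in the infinite attribute model of Blum (1992). There, Winnow-type algorithms (Littlestone, 1988) make $O(k\log d)$ mistakes for $d\ge2$. The balanced case of our upper bounds is therefore known. EXPIRE adds random expiry and protection of the test instance, which are what allow a surplus of positive examples to be used.

The model with two sources of examples is classical (Haussler et al., 1991), as are lower bounds for learning from one kind of example (Kearns, 1990). Kalan and Kpotufe (2024) study distribution-free rates for the related problem of Neyman–Pearson classification.

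The closest earlier work is that of Helmbold, Littlestone and Long (2000), who count the two kinds of on-line mistake separately and trade them by biased voting. That idea, applied to about $d^k$ candidates, already gives a saving of order $\ln\rho$ without regard to running time. It thus accounts for the upper bound $k/\kappa$ when $1\le\ell\le d^{1-\Omega(1)}$. As far as we know, the formula for all parameters in Theorem 1 and the polynomial-time rates of Theorems 3 and 4 are new. Lemma 1 is a two-sample form of the random stopping conversion of Helmbold and Warmuth (1995).

### 4.2. Research in extremal combinatorics

The incorrect rules form an independent set in the hypergraph of positive examples. Campos and Samotij (2024, Theorem B) prove a hypergraph container lemma by following the probability that a random set is independent. COUNT borrows this idea. It updates on whole examples, bounds the potential in terms of $k$, and tunes the parameters to the two sample sizes.

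The quantity $\binom{k+d}{d}$ is the set-pair bound of Bollobás (1965). Its algebraic proof is due to Lovász (1977), and was put to algorithmic use by Marx (2009). Our learner for the binomial term is a direct application of that method.

### 4.3. Research in the hardness of learning

Servedio (2000) gives cryptographic gaps between efficient and inefficient attribute-efficient learning, and Blanc et al. (2025) obtain trade-offs from NP-hardness. Both use specially constructed concept classes. The method of turning a learner into a refutation algorithm is that of Daniely, Linial and Shalev-Shwartz (2013), who apply it to agnostic learning of halfspaces over sparse vectors. Theorem 4 concerns noise-free disjunctions, where the gap is created by the imbalance of the sample.

Extensions of Feige's hypothesis to other predicates and larger alphabets are discussed by Barak, Kindler and Steurer (2013). Each clause in Definition 3 supports a pairwise uniform distribution, namely the uniform distribution on assignments satisfying an odd number of its disjuncts. For random constraints with this property, at constant density and over any alphabet, Kothari et al. (2017) show that sum-of-squares refutation requires degree $\Omega(N)$. This is evidence for Hypothesis F, and is not used in our proofs.

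## 5. Further work

For $\ell>d/4000$ we prove no lower bound for polynomial time beyond Theorem 1, so a factor of $O(d)$ remains undetermined there. It would also be desirable to derive Theorem 4 from the Boolean form of Feige's hypothesis.

Our bounds concern expected error. Markov's inequality converts them to bounds with constant confidence, but the best dependence on a small confidence parameter is open. Finally, EXPIRE retains the sample and replays it. We do not know whether a polynomial-time learner can attain the same rates while returning a short list of Horn clauses.

## 6. Conclusion

Positive examples can replace many of the negative examples that abductive explanation-based learning requires. For noise-free data and a bounded number of explanations, one equation determines the effective sample size, and hence the optimal risk up to an absolute constant. Learners that merely select among explanations cannot attain this rate in general. A polynomial-time learner can come within a factor of order $d$, and under Hypothesis F there are sample sizes for which a loss of this order is unavoidable.

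## References

Barak, B., Kindler, G. & Steurer, D. (2013). On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. In *Proceedings of ITCS*.

Blanc, G., Koch, C., Strassle, C. & Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

Blum, A. (1992). Learning Boolean functions in an infinite attribute space. *Machine Learning*, 9.

Bollobás, B. (1965). On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16.

Campos, M. & Samotij, W. (2024). Towards an optimal hypergraph container lemma. arXiv:2408.06617.

Cohen, W. (1992). Abductive explanation-based learning: A solution to the multiple inconsistent explanation problem. *Machine Learning*, 8, 167–219.

Daniely, A., Linial, N. & Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. In *Advances in Neural Information Processing Systems*.

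Ehrenfeucht, A., Haussler, D., Kearns, M. & Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, 82.

Feige, U. (2002). Relations between average case complexity and approximation complexity. In *Proceedings of STOC*.

Haussler, D. (1988). Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, 36.

Haussler, D., Kearns, M., Littlestone, N. & Warmuth, M. (1991). Equivalence of models for polynomial learnability. *Information and Computation*, 95.

Helmbold, D., Littlestone, N. & Long, P. (2000). Apple tasting. *Information and Computation*, 161.

Helmbold, D. & Warmuth, M. (1995). On weak learning. *Journal of Computer and System Sciences*, 50.

Kalan, M. & Kpotufe, S. (2024). Distribution-free rates in Neyman-Pearson classification. arXiv:2402.09560.

Kearns, M. (1990). *The computational complexity of machine learning*. MIT Press.

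Kothari, P., Mori, R., O'Donnell, R. & Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. arXiv:1701.04521.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2.

Lovász, L. (1977). Flats in matroids and geometric graphs. In *Combinatorial surveys*. Academic Press.

Marx, D. (2009). A parameterized view on matroid optimization problems. *Theoretical Computer Science*, 410.

Servedio, R. (2000). Computational sample complexity and attribute-efficient learning. *Journal of Computer and System Sciences*, 60.
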